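# PROPER EFFICIENCY AND STABILITY IN VECTOR MAXIMIZATION: A PROOF FROM THE DEFINITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For finitely many concave criteria on a convex set, Benson and Morin showed that an efficient solution is properly efficient exactly when certain single-objective problems, one for each criterion, are stable. Stability is meant in Geoffrion's sense: over all perturbations, the improvement in optimal value is at most a constant times the size of the perturbation. This paper proves the theorem directly from the definitions, with one chain of inequalities in each direction. The proof uses no separation theorem, duality or convexity. It also shows that, in the maximum norm, the two properties hold with the same constants. Three examples illustrate the result and its hypotheses.

## 1. INTRODUCTION

When several criteria are maximized together, a solution is efficient if every gain in one criterion must be paid for by a loss in another. The gain may nevertheless be arbitrarily large compared with the loss. Kuhn and Tucker [9] introduced proper efficiency to exclude solutions of this kind, and Geoffrion [4] gave the definition by bounded gain-to-loss ratios that is used here. Isermann [7] showed that in linear problems this definition excludes no efficient solution.

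Benson and Morin [1, Theorem 1] characterized proper efficiency, for concave criteria on a convex set, by the stability of the problems that maximize one criterion while allowing no loss in the others. Their proof introduces entrywise notions of efficiency and passes to weighted sums through the generalized Gordan theorem. It then passes from weighted sums to stability through Geoffrion's duality theory [5].

Characterizations without convexity are also known. Choo and Atkins [3] gave one using an extended Tchebycheff norm. Huang and Yang [6], whose work is the closest to our subject after [1], gave one by the stability of a single scalar problem and another by exact penalization. As we recall it, the monograph [10] also treats the stability criterion, possibly without convexity. We therefore claim no priority for removing convexity. The full texts of [6] and [10] were not available to us, so we have not compared our proof with theirs line by line.

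The contribution of this paper is a proof that needs no lemma and no intermediate weighted, dual or penalized problem. It rests on one observation: *the largest loss incurred at a point is the size, in the maximum norm, of the smallest perturbation that makes the point feasible.* The ingredients have precedents. Testing an optimal value function at the constraint violation of a given point is the standard link between calmness and exact penalization; see Burke [2]. Reading Geoffrion's definition as a system of inequalities with a fixed constant goes back to [4]; see also [8, Proposition 4.1] and [11, Proposition 6]. None of these results is used in the proof.

Definitions are collected in § 2. The theorem and two corollaries are proved in § 3, examples follow in § 4, and § 5 is a summary.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

Let $X$ be any nonempty set, and let $f_1,\dots,f_p$ be real-valued functions on $X$, where $p\ge2$. Put $J=\{1,\dots,p\}$ and $J_k=J\setminus\{k\}$. The problem under study is

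$$\text{VMAX: } f(x)=[f_1(x),\dots,f_p(x)]\quad\text{subject to } x\in X. \tag{P}$$

DEFINITION 1. A point $x^0\in X$ is *efficient* if, whenever $k\in J$, $x\in X$ and $f_k(x)>f_k(x^0)$, some $j\in J_k$ has $f_j(x)<f_j(x^0)$.

DEFINITION 2. An efficient point $x^0$ is *properly efficient with bound* $M>0$ if, whenever $k\in J$, $x\in X$ and $f_k(x)>f_k(x^0)$, some $j\in J_k$ satisfies

$$f_k(x)-f_k(x^0)\le M\,[f_j(x^0)-f_j(x)].$$

It is *properly efficient* if it has some such bound.

The displayed inequality forces $f_j(x)<f_j(x^0)$, so this is Geoffrion's ratio condition with the denominator cleared.

Given $x^0\in X$ and $k\in J$, consider the problem

$$\max f_k(x)\quad\text{subject to}\quad f_j(x)-f_j(x^0)\ge0\ \ \forall j\in J_k,\quad x\in X. \tag{$P_k$}$$

This is the problem denoted $(P_{\bar b,k})$ in [1].

DEFINITION 3. Let $y=(y_j)_{j\in J_k}\in\mathbb R^{p-1}$. A point $x\in X$ is *$y$-feasible* if $f_j(x)-f_j(x^0)\ge y_j$ for all $j\in J_k$. The *perturbation function* of $(P_k)$ is

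$$v_k(y)=\sup\{f_k(x)\mid x\text{ is $y$-feasible}\},$$

with values in $[-\infty,+\infty]$ and with $\sup\emptyset=-\infty$.

DEFINITION 4. Problem $(P_k)$ is *stable with bound* $M>0$ if $v_k(0)$ is finite and

$$v_k(y)-v_k(0)\le M\|y\|\quad\text{for all }y\ne0.$$

It is *stable* if it has some such bound.

All norms on $\mathbb R^{p-1}$ are equivalent, so the choice of norm affects only the size of the bound. We take $\|y\|=\max_j|y_j|$.

Definition 4 is one-sided, as in [5]. In our copy of [1], the difference $v(y)-v(0)$ in Definition 6 appears between vertical bars. These must be read as brackets: the accompanying text concerns improvement of the optimal value, the proof there uses the notion of [5], and with absolute values the theorem would be false (Example 3).

## 3. NECESSARY AND SUFFICIENT CONDITIONS FOR PROPER EFFICIENCY

Theorem 1 of [1] is the first assertion below, in the case of concave criteria on a convex set.

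THEOREM 1. *Let $x^0$ be an efficient solution of* (P). *Then $x^0$ is properly efficient if and only if $(P_k)$ is stable for every $k\in J$. More precisely, in the maximum norm, $x^0$ is properly efficient with bound $M$ if and only if every $(P_k)$ is stable with bound $M$.*

PROOF. It suffices to prove the second assertion, since the largest of $p$ stability bounds serves for all $p$ problems. Subtracting constants from the criteria, assume $f(x^0)=0$. Efficiency then gives $v_k(0)=0$ for every $k$.

(a) Suppose $x^0$ is properly efficient with bound $M$. Fix $k$ and $y$, and let $x$ be $y$-feasible. Either $f_k(x)\le0$, or some $j\in J_k$ satisfies

$$f_k(x)\le -Mf_j(x)\le -My_j\le M\|y\|.$$

In both cases $f_k(x)\le M\|y\|$. Hence $v_k(y)\le M\|y\|$.

(b) Suppose every $(P_k)$ is stable with bound $M$, and let $f_k(x)>0$. Choose $j\in J_k$ with $f_j(x)$ least. By efficiency, $f_j(x)<0$. Let $y$ have all its entries equal to $f_j(x)$. Then $y\ne0$ and $x$ is $y$-feasible, so

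$$f_k(x)\le v_k(y)\le M\|y\|=-Mf_j(x).$$

This is the inequality of Definition 2. ∎

The rest of the paper gives consequences and is not needed for the theorem.

Part (b) uses only perturbations with equal negative entries, so stability can be tested along a single ray. For efficient $x^0$, put $e=(1,\dots,1)\in\mathbb R^{p-1}$ and define

$$w_k(t)=v_k(-te)-v_k(0)\quad(t>0),\qquad \sigma_k=\sup_{t>0}\frac{w_k(t)}{t}\in[0,+\infty].$$

COROLLARY 1. *Let $x^0$ be an efficient solution of* (P).

(1) *The point $x^0$ is properly efficient with bound $M>0$ if and only if $M\ge\max_k\sigma_k$.*

(2) *If $X\subseteq\mathbb R^n$ is convex and every $f_j$ is concave, then $\sigma_k=\lim_{t\to0^+}w_k(t)/t$.*

PROOF. (1) Necessity is part (a) above with $y=-te$. Sufficiency is part (b).

(2) Assume $f(x^0)=0$ and let $0<\lambda<1$. If $x$ is $(-te)$-feasible, concavity shows that $z=\lambda x+(1-\lambda)x^0$ is $(-\lambda te)$-feasible and that $f_k(z)\ge\lambda f_k(x)$. Hence $w_k(\lambda t)\ge\lambda w_k(t)$. Thus $w_k(t)/t$ is nonincreasing, and its supremum is its limit at $0$. ∎

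As in [1], the theorem yields Isermann's result. For this corollary only, we use linear programming duality in the following form. If $c,a_1,\dots,a_r$ are affine on $\mathbb R^n$ and $\max\{c(x)\mid a_i(x)\ge0\ \forall i\}$ has the finite value $\gamma$, then $c+\sum_i u_ia_i\equiv\gamma$ for some $u_1,\dots,u_r\ge0$.

COROLLARY 2 (Isermann [7]). *If every $f_j$ is affine and $X\subseteq\mathbb R^n$ is defined by finitely many affine inequalities $g_i(x)\ge0$, then every efficient solution of* (P) *is properly efficient.*

PROOF. Let $x^0$ be efficient and assume $f(x^0)=0$. Each $(P_k)$ is a linear program with value $0$. Duality gives numbers $u_j\ge0$ with $f_k+\sum_{j\in J_k}u_jf_j\le0$ on $X$. Therefore

$$v_k(y)\le-\sum_{j\in J_k}u_jy_j\le\Big(\sum_{j\in J_k}u_j\Big)\|y\|,$$

and Theorem 1 applies. ∎

## 4. EXAMPLES

### Example 1

The concave problem

$$\text{VMAX: }[-(x-1)^2,\,-x^2,\,-x^3]\quad\text{subject to }x\ge0$$

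is used in [1] to show that Slater's condition may fail to detect proper efficiency. Its efficient set is $[0,1]$. Corollary 1 decides every point of this set and gives the best bounds.

Let $x^0=a\in(0,1)$, and let $t>0$ be small. The supremum defining $v_1(-te)$ is attained at $x=\min\{(a^2+t)^{1/2},(a^3+t)^{1/3}\}$. Those defining $v_2(-te)$ and $v_3(-te)$ are attained at $x=1-((1-a)^2+t)^{1/2}$. Taking right derivatives at $t=0$ gives

$$\sigma_1=\frac{2(1-a)}{\max\{2a,3a^2\}},\qquad \sigma_2=\frac{a}{1-a},\qquad \sigma_3=\frac{3a^2}{2(1-a)}.$$

All three are finite, so $a$ is properly efficient. At $a=\tfrac12$ they equal $1$, $1$ and $\tfrac34$, so the least bound is $M=1$.

For $0<t<1$ we have $w_1(t)=2\sqrt t-t$ when $x^0=0$, and $w_2(t)=2\sqrt t-t$ when $x^0=1$. Hence neither endpoint is properly efficient.

### Example 2

Concavity is unnecessary in Theorem 1, but it cannot be dropped from Corollary 1(2). Consider

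$$\text{VMAX: }[x^2,\,-x]\quad\text{subject to }x\ge0$$

at the efficient point $x^0=0$. Here $w_1(t)=t^2$ and $w_2(t)=0$, so both quotients $w_k(t)/t$ tend to $0$ with $t$. Yet $\sigma_1=+\infty$, and $x^0$ is not properly efficient. Without concavity, large perturbations must also be tested, as Definition 4 requires.

### Example 3

To see that stability must be one-sided, consider the concave problem

$$\text{VMAX: }[-x,\ 1-\exp(-x)]\quad\text{subject to }x\in\mathbb R.$$

Since $f(0)=0$ and $f_1+f_2\le0$ everywhere, $x^0=0$ is properly efficient with bound $1$. We have $v_1(y)=\log(1-y)$ for $y<1$ and $v_1(y)=-\infty$ for $y\ge1$. Thus $v_1(y)-v_1(0)\le|y|$, in agreement with Theorem 1. However, $|v_1(y)-v_1(0)|/|y|$ is unbounded, even on the set where $v_1$ is finite.

## 5. SUMMARY

Proper efficiency bounds each gain by a multiple of the largest accompanying loss. Stability bounds each gain by a multiple of the perturbation that permits it. At an efficient point, and in the maximum norm, these are the same requirement. This proves the theorem of Benson and Morin, with equal constants, for finitely many real-valued criteria on an arbitrary set. For concave criteria on a convex set, the best constant is determined by one right derivative for each criterion.
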